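# Smallest Supports of Maximizing Distributions of Feedback Capacity for Discrete Memoryless Channels & Lossless Input Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

For any memoryless channel $W$ with finite alphabets, capacity $C$ and noiseless feedback, many channel input distributions attain the maximum value $nC$ of directed information $I(A^n\to B^n)$. We determine how few input words such a distribution can use. The least number grows exponentially in $n$, at the rate

$$
R^*=\sup_{\alpha>0,\ \alpha\ne1}\ \min_{Q}\ \max_{b}\ \frac1{\alpha-1}\log\sum_a Q(a)\Big(\frac{W(b|a)}{q(b)}\Big)^{\alpha}.
$$

Here $q$ is the capacity-achieving output distribution, and $Q$ ranges over the distributions on the letters used by capacity-achieving inputs. The same number is the infimum of the noiseless capacities of all finite-window input constraints under which the feedback capacity is still $C$.

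The lower bound holds at every block length. The matching construction controls the empirical distributions of successive input blocks, samples the resulting strategy, and removes the sampling error exactly with one free symbol per word.

The rate $R^*$ exceeds $C$ unless some capacity-achieving input has constant information density. For the binary symmetric channel with crossover probability $p\le 1/2$ it equals $1+\log_2(1-p)$ bits. Examples show that the best order $\alpha$ can be finite, and that orders below one cannot be omitted.

## I. Introduction

A discrete memoryless channel (DMC) is a stochastic matrix $W(b|a)$ from a finite alphabet $\mathbb A$ to a finite alphabet $\mathbb B$. With noiseless feedback, the input $A_i$ of a code is a function of the message and of $B^{i-1}=(B_1,\dots,B_{i-1})$. A rate is achievable if codes of that rate exist with error probability tending to zero.

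A *channel input distribution* of length $n$ is a sequence of kernels $\{\mathbf P_{A_i|A^{i-1},B^{i-1}}:i=1,\dots,n\}$. Its directed information [2] is

$$
I(A^n\to B^n)\triangleq\sum_{i=1}^nI(A^i;B_i|B^{i-1})=\sum_{i=1}^nI(A_i;B_i|B^{i-1})\le nC. \tag{1}
$$

We call the distribution *maximizing* if equality holds. Its *support* is the set of words $a^n$ of positive probability.

Charalambous, Kourtellaris and Tzortzis [1] study the maximization of directed information when the channel and the transmission cost have memory. They ask how little of the past an optimal distribution needs to consult. For a DMC without cost, their answer is the classical one: independent inputs suffice. For a cost $\gamma(a_{i-N}^i)$, their information structure retains $N$ past inputs and all past outputs, although the channel is memoryless.

This suggests a different question about the same distributions. An encoder with such memory can attain $nC$ in many ways, and may use this freedom to avoid costly words. **How much can a cost with memory forbid before any capacity is lost?** We answer this for every DMC.

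### A. Literature Review

Shannon [3] proved that feedback does not increase the capacity of an unconstrained DMC. Posterior matching [4] attains this capacity by keeping the law of $A_i$ given $B^{i-1}$ equal to an optimal input law. Under input constraints, feedback capacity has been studied by dynamic programming [5] and by single-letter upper bounds [6]. It has been computed for several run-length constraints on binary-input channels [7], [8], [9]. These works fix the constraint, whereas we optimize over it.

The closest results concern channel resolvability. Let $q$ be the capacity-achieving output law.

- Han and Verdú [10] showed that rate $C$ suffices to approximate $q^n$ in total variation. Bastani Parizi and Telatar [11] showed that feedback does not lower the rate needed for approximation.
- Yu and Tan [12] treated approximation in the Rényi divergence $D_\infty$, by uniformly used codebooks without feedback. The least rate is
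$$
\min_{P:\,PW=q}\ \sum_aP(a)\log\max_b\frac{W(b|a)}{q(b)}. \tag{2}
$$
Further orders were settled by Pathegama and Barg [13] for binary symmetric channels, and by Yu [14] in general.
- Exact simulation has been studied with the rate measured by entropy or expected length [15], [16]. Such a measure allows a rare correction that uses every input word.

Our problem requires the output law to be exact, and it counts every word of positive probability. Without feedback, all $2^n$ words are then needed on a binary-input channel of positive capacity. With feedback, the answer agrees with (2) for the binary symmetric channel, but in general it can be smaller or larger than (2). To our knowledge the formula below has not appeared in the literature.

### B. Transmission Costs with Memory: Motivation and Objectives

We consider the Class C costs of [1] that depend on inputs only, at budget $\kappa=0$. A *constraint* is a function $\gamma:\mathbb A^{N+1}\to[0,\infty)$, for any finite $N$, such that the sets of admissible words

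$$
S_n(\gamma)\triangleq\{a^n:\ \gamma(a_{i-N}^i)=0\ \text{ for }N<i\le n\}
$$

are nonempty. These are the constraints of finite type, and they include run-length constraints. Since $|S_n(\gamma)|$ is submultiplicative, the *noiseless capacity*

$$
h(\gamma)\triangleq\lim_n\tfrac1n\log|S_n(\gamma)|=\inf_n\tfrac1n\log|S_n(\gamma)|
$$

exists. Let $C_n^{FB}(\gamma)$ be the maximum of (1) over input distributions supported in $S_n(\gamma)$. This is the finite transmission feedback information (FTFI) capacity of [1]. Put $C^{FB}(\gamma)\triangleq\liminf_n C_n^{FB}(\gamma)/n$, and call $\gamma$ *lossless* if $C^{FB}(\gamma)=C$.

Our objectives are to find $\inf\{h(\gamma):\gamma\text{ lossless}\}$ and the growth rate of

$$
M_n\triangleq\text{the least size of the support of a maximizing distribution of length }n.
$$

### C. Methodology & Main Results

Let $\mathbb A_0$ be the union of the supports of the capacity-achieving input laws. After deleting unreachable outputs we have $q>0$. Define

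$$
\lambda(a,b)\triangleq\frac{W(b|a)}{q(b)},\qquad
R_\alpha\triangleq\min_{Q}\max_{b\in\mathbb B}\frac1{\alpha-1}\log\sum_{a\in\mathbb A_0}Q(a)\lambda(a,b)^\alpha,\qquad
R^*\triangleq\sup_{\alpha>0,\,\alpha\ne1}R_\alpha, \tag{3}
$$

where $Q$ ranges over the distributions on $\mathbb A_0$. Each $e^{(\alpha-1)R_\alpha}$ is the value of a finite matrix game, so a linear program computes it.

Theorem III.1 states that, for every DMC,

$$
\lim_{n\to\infty}\tfrac1n\log M_n=\inf\{h(\gamma):\gamma\text{ lossless}\}=R^*.
$$

No symmetry, positivity or rank condition is imposed on $W$.

For the lower bound we choose outputs, one at a time, so that the posterior law of the input word concentrates quickly. For the upper bound we build a maximizing distribution that resists such concentration for every output sequence. Orders $\alpha>1$ tell the encoder how to reduce the posterior weight of histories that have become too informative. Orders $\alpha<1$ guarantee a reserve of histories that can replace them.

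Section II contains the preliminary inequalities, and Section III proves the main theorem. Section IV gives consequences and examples. Section V gives the operational meaning in terms of codes.

## II. Extremum Problems and Variational Inequalities

We use the following notation.

- Logarithms are natural unless bits are specified, and $x^+=\max\{x,0\}$.
- $W_a=W(\cdot|a)$, and $PW$ is the output law induced by $P$.
- $\Lambda(a)=\max_b\lambda(a,b)$.
- $D$ is relative entropy, and $D_\alpha$ is Rényi divergence.
- $V_A$, $V_B$ and $I(V)$ are the marginals and the mutual information of a joint law $V$.

We recall from [17, Sec. 4.5] that $q$ is unique and that $D(W_a\|q)\le C$, with equality on $\mathbb A_0$. Hence $P$ achieves capacity if and only if it is supported in $\mathbb A_0$ and $PW=q$. By convexity, some such $P$ has support exactly $\mathbb A_0$.

Our encoders may use private random variables. Averaging over these gives a channel input distribution with the same law of $(A^n,B^n)$.

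### A. FTFI Capacity and Lossless Constraints

**Lemma II.1** (Maximizing distributions).

(a) An input distribution is maximizing if and only if the law of $A_i$ given $B^{i-1}$ achieves capacity, almost surely, for every $i$. In this case $A^n\in\mathbb A_0^n$ and $B^n\sim q^n$.

(b) A constraint $\gamma$ is lossless if and only if, for every $n$, some maximizing distribution is supported in $S_n(\gamma)$.

*Proof.* Part (a) is the case of equality in each term of (1).

For (b), take a distribution supported in $S_{n+n'}(\gamma)$. Its first $n$ terms in (1) sum to at most $C_n^{FB}(\gamma)$. Given $B^n=b^n$, the remaining input-output pairs are generated by an input distribution supported in $S_{n'}(\gamma)$. So the remaining terms sum to at most $C_{n'}^{FB}(\gamma)$.

Thus $C_n^{FB}(\gamma)$ is subadditive, and $C^{FB}(\gamma)=\inf_nC_n^{FB}(\gamma)/n$. This equals $C$ exactly when $C_n^{FB}(\gamma)=nC$ for all $n$. The maxima are attained by compactness. ∎

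### B. Variational Inequalities

**Lemma II.2** (Elementary bounds). For every capacity-achieving $P$ and every positive $\alpha\ne1$,

$$
R_\alpha\le\frac1{1-\alpha}\log\sum_aP(a)\Lambda(a)^{1-\alpha}. \tag{4}
$$

Moreover,

$$
C\le\min_{a\in\mathbb A_0}\log\Lambda(a)\le R^*\le\log\sum_aP(a)\Lambda(a). \tag{5}
$$

*Proof.* Take $Q\propto P\Lambda^{1-\alpha}$ in (3). We have $\lambda^\alpha\le\Lambda^{\alpha-1}\lambda$ for $\alpha>1$, and the reverse inequality for $\alpha<1$. Since $\sum_aP(a)\lambda(a,b)=1$, this gives (4). Monotonicity of power means gives the last inequality in (5).

For $\alpha>1$, replacing the maximum over $b$ by an average under $q$, inside the logarithm, gives $R_\alpha\ge\min_{a\in\mathbb A_0}D_\alpha(W_a\|q)\ge C$. Let $\alpha\to\infty$. ∎

Let $\mathcal V$ be the set of distributions on $\{(a,b)\in\mathbb A_0\times\mathbb B:W(b|a)>0\}$. For $V\in\mathcal V$ put

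$$
\ell(V)\triangleq\sum_{a,b}V(a,b)\log\lambda(a,b).
$$

For laws $Q$ on $\mathbb A_0$ and $r$ on $\mathbb B$, we write $Qr\lambda$ for the measure $Q(a)r(b)\lambda(a,b)$. If $QW=q$, it belongs to $\mathcal V$ and has output marginal $r$.

The next lemma contains all that the construction needs from (3). The condition in part (b) also arises in resolvability without feedback [14, Thm. 1].

**Lemma II.3** (Variational inequalities).

(a) For every $\theta\in(0,1)$ there is a law $Q_\theta$ on $\mathbb A_0$ such that

$$
\theta\,(I(V)-R^*)\le I(V)-\ell(V)+D(V_A\|Q_\theta)\qquad\text{for all }V\in\mathcal V. \tag{6}
$$

(b) For every law $r$ on $\mathbb B$ there is $V\in\mathcal V$ with $V_B=r$ and $I(V)\le\min\{R^*,\ell(V)\}$.

(c) For every $R>R^*$ there are a capacity-achieving $P$ with support $\mathbb A_0$ and a constant $\rho>1$ such that

$$
I(V)-R\le\rho\,\big(d(V)+g(V)\big)\qquad\text{for all }V\in\mathcal V, \tag{7}
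$$

where

$$
d(V)\triangleq D(V_A\|P),\qquad g(V)\triangleq D(V\|PV_B\lambda)=I(V)+d(V)-\ell(V). \tag{8}
$$

*Proof.* Let $Q^{(\alpha)}$ attain the minimum in (3).

(a) Put $\alpha=1/(1-\theta)$ and $Q_\theta=Q^{(\alpha)}$. We may assume that $D(V_A\|Q_\theta)$ is finite. Jensen's inequality gives

$$
\alpha\ell(V)-I(V)-D(V_A\|Q_\theta)=\mathbf E_V\log\frac{Q_\theta V_B\lambda^\alpha}{V}\le\log\sum_{a,b}Q_\theta(a)V_B(b)\lambda(a,b)^\alpha\le(\alpha-1)R^*.
$$

Divide by $\alpha$ and rearrange, using $1/\alpha\le1$ in the divergence term.

(b) Let $F(\alpha,V)=\alpha\ell(V)+(1-\alpha)R^*-I(V)$. For $0<\alpha<1$, (3) gives

$$
Z_b\triangleq\sum_aQ^{(\alpha)}(a)\lambda(a,b)^\alpha\ge e^{-(1-\alpha)R^*}\qquad\text{for all }b.
$$

The law $V(a,b)=r(b)Q^{(\alpha)}(a)\lambda(a,b)^\alpha/Z_b$ satisfies

$$
\alpha\ell(V)-I(V)=D(V_A\|Q^{(\alpha)})+\sum_br(b)\log Z_b,
$$

so $F(\alpha,V)\ge0$. By continuity, $\max_{V:V_B=r}F(\alpha,V)\ge0$ for all $\alpha\in[0,1]$.

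The function $F$ is affine in $\alpha$. It is continuous and concave in $V$ on the compact convex set $\{V\in\mathcal V:V_B=r\}$. The minimax theorem [18] therefore gives one $V$ with $F(0,V)\ge0$ and $F(1,V)\ge0$, as required.

(c) Let $P_0$ be a limit point of $Q^{(\alpha)}$ as $\alpha\downarrow1$. From $\sum_aQ^{(\alpha)}(a)\lambda(a,b)^\alpha\le e^{(\alpha-1)R^*}$ we get $P_0W\le q$, and hence $P_0W=q$.

Call a law $r$ *neutral* if $\sum_br(b)\lambda(a,b)=1$ for all $a\in\mathbb A_0$. For such $r$, the measure $Qr\lambda$ belongs to $\mathcal V$ for every $Q$. For $\alpha>1$, Jensen's inequality gives

$$
(\alpha-1)\,\ell(Q^{(\alpha)}r\lambda)\le\log\sum_{a,b}Q^{(\alpha)}(a)r(b)\lambda(a,b)^\alpha\le(\alpha-1)R^*.
$$

Thus $\ell(P_0r\lambda)\le R^*$ for every neutral $r$.

Mix $P_0$ with a small amount of a capacity-achieving law whose support is $\mathbb A_0$. Since $\ell$ is linear and bounded, the resulting $P$ satisfies $\ell(Pr\lambda)<R$ for every neutral $r$.

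Suppose that $d(V)=g(V)=0$. Then $V=PV_B\lambda$ and $V_A=P$, so $V_B$ is neutral and $I(V)=\ell(V)<R$. The continuous function $d+g$ is therefore bounded away from zero on the compact set $\{V\in\mathcal V:I(V)\ge R\}$. Since $I$ is bounded, (7) holds for large $\rho$. ∎

## III. Characterization of the Smallest Support

**Theorem III.1** (Smallest supports and lossless constraints). For every DMC with noiseless feedback the following hold.

(a) $M_n\ge e^{nR^*}$ for every $n$, and $\lim_n\frac1n\log M_n=R^*$.

(b) $\inf\{h(\gamma):\gamma\text{ lossless}\}=R^*$, where the window length of $\gamma$ is finite and arbitrary.

We derive the theorem in four steps.

- *Step 1.* We prove the lower bound on $M_n$.
- *Step 2.* We construct a maximizing distribution that is a mixture of components with small supports and controlled output likelihood ratios.
- *Step 3.* We keep a sample of the components, which gives an almost maximizing distribution.
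- *Step 4.* We remove the sampling error exactly.

### A. The Lower Bound

**Lemma III.1** (Concentration of the posterior). The support $S$ of a maximizing distribution of length $n$ satisfies $\log|S|\ge nR_\alpha$ for every positive $\alpha\ne1$.

*Proof.* Let $s(a^i)$ be the number of words of $S$ with prefix $a^i$. All sums below run over prefixes with $s>0$. Every output word has positive probability, so we can define

$$
\Delta(b^i)\triangleq\frac1{\alpha-1}\log\sum_{a^i}\mathbf P(a^i|b^i)^\alpha s(a^i)^{1-\alpha}.
$$

For the empty word, $\Delta=-\log|S|$. At length $n$, $\Delta(b^n)$ is minus a Rényi entropy, so $\Delta(b^n)\le0$.

Fix $b^i$ with $i<n$, and put

$$
w(a)=\sum_{a^i}\mathbf P(a^ia|b^i)^\alpha s(a^ia)^{1-\alpha},\qquad Z=\sum_aw(a).
$$

Since $s(a^i)=\sum_as(a^ia)$, the data processing inequality for $D_\alpha$ gives $\frac1{\alpha-1}\log Z\ge\Delta(b^i)$.

By Lemma II.1(a) and Bayes' rule, $\mathbf P(a^ia|b^ib)=\mathbf P(a^ia|b^i)\lambda(a,b)$. Hence

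$$
\Delta(b^ib)=\frac{\log Z}{\alpha-1}+\frac1{\alpha-1}\log\sum_a\frac{w(a)}Z\lambda(a,b)^\alpha.
$$

Now $w/Z$ is a law on $\mathbb A_0$. By (3), some $b$ gives $\Delta(b^ib)\ge\Delta(b^i)+R_\alpha$. After $n$ such choices we obtain $0\ge-\log|S|+nR_\alpha$. ∎

### B. Control of the Input Types

For Steps 2–4, fix $R>R^*$ and $\varepsilon>0$, and take $P,\rho,d,g$ from Lemma II.3(c). Call an input distribution *balanced* if the law of $A_i$ given $B^{i-1}$ is $P$ for all $i$. Balanced distributions are maximizing.

**Lemma III.2** (Decomposition of a balanced distribution). For some $n_0$ there is a balanced distribution of length $n_0$ that is a finite mixture of input distributions $\mathbf P^u$ with the following properties. Each $\mathbf P^u$ has at most $e^{\varepsilon n_0}$ words in its support, and

$$
\mathbf P^u(B^{n_0}=b^{n_0})\le e^{n_0(R+\varepsilon)}q^{n_0}(b^{n_0})\qquad\text{for all }b^{n_0}. \tag{9}
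$$

The encoder below tracks the amount $\xi$ by which its empirical mutual information has exceeded the budget $R$. Its aim is to give large values of $\xi$ a small posterior probability, whatever the outputs are. Choosing the action from the slope of a convex potential is an idea from Blackwell's approachability theory [19].

*Proof.*

**1) Constants.** Put

$$
d_0=\log\frac1{\min_{a\in\mathbb A_0}P(a)},\qquad c=R+\log|\mathbb A_0|,\qquad x_0=\rho(d_0+1)+c,\qquad\eta=\frac{2(R-R^*)}{\rho c^2}.
$$

Then $0\le d(V)\le d_0$ and $|I(V)-R|\le c$ on $\mathcal V$. Let $\phi$ be the continuous function that vanishes for $x\le0$ and satisfies

$$
\phi'(x)=1-(1-1/\rho)\,e^{-\eta(x-x_0-c)^+}\qquad\text{for }x>0.
$$

It has three properties that we use:

- $\phi(x)=x^+/\rho$ for $x\le x_0+c$;
- on $(0,\infty)$, the derivative $\phi'$ is $\eta$-Lipschitz with values in $[1/\rho,1)$;
- $\phi(x)\ge x-K$ for all $x$, where $K=x_0+c+1/\eta$.

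Put $\xi_0=-2\rho d_0$, and fix an integer $J\ge(K-\xi_0+1)/\varepsilon$. We use $J$ blocks of length $m$, so that $n_0=Jm$, and we take $m$ large. Every $o(1)$ below refers to $m\to\infty$. It is uniform in all words, types and states, and in the parameters $t$ and $\theta$.

**2) Types.** Let $\mathcal T$ be the set of types of words in $\mathbb A_0^m$. Let $\omega(Q)$ be the $P^m$-probability of type $Q$. For $y\in\mathbb B^m$, let $\beta(V)$ be the conditional probability of the joint type $V\in\mathcal V$ given the output $y$, when the input has law $P^m$. Here $V_B$ is the type of $y$.

The standard estimates [20, Ch. 2] give $|\mathcal T|=e^{o(m)}$ and

$$
e^{-md_0}\le\omega(V_A)\le e^{-md(V)},\qquad\omega(V_A)=e^{-m(d(V)+o(1))},\qquad\beta(V)=e^{-m(g(V)+o(1))}. \tag{10}
$$

Any $V\in\mathcal V$ whose output marginal is a type can be rounded to a joint type in $\mathcal V$ with the same output marginal, moving each entry by at most $1/m$. This changes $I,\ell,d,g$ by $o(1)$.

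Let $\widehat Q_\theta$ be a most probable type under $Q_\theta^m$. Its probability is at least $1/|\mathcal T|$, so $D(\widehat Q_\theta\|Q_\theta)\le\frac1m\log|\mathcal T|=o(1)$.

**3) The encoder.** Let $y_j$ be the $j$th output block, and let $V_j$ be the joint type of the $j$th input and output blocks. The state is

$$
\xi_j=\xi_{j-1}+I(V_j)-R.
$$

It takes $e^{o(m)}$ values, because $J$ is fixed. Let $\mu_j$ be its conditional law given $y^j$.

For each $y^j$ we shall choose a coupling $\Gamma_j$ of $\mu_j$ and $\omega$. In block $j+1$ the encoder draws a type from $\Gamma_j(\cdot|\xi_j)$ and sends a uniformly chosen word of that type. Given $y^j$, this word has law $P^m$. Hence the encoder is balanced for any choice of couplings.

By Bayes' rule and (10),

$$
\mathbf P(\xi_j=\xi,V_{j+1}=V\,|\,y^{j+1})=\frac{\Gamma_j(\xi,V_A)}{\omega(V_A)}\,\beta(V)=\Gamma_j(\xi,V_A)\,e^{m(d(V)-g(V)+o(1))} \tag{11}
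$$

for every joint type $V\in\mathcal V$ whose output marginal is the type of $y_{j+1}$.

We choose the couplings so that there are numbers $\epsilon_j\ge0$, with $\epsilon_j=o(1)$, for which every $y^j$ satisfies

$$
\mu_j(\{x\})\le e^{-m(\phi(x)-\epsilon_j)}\qquad\text{for all }x, \tag{12}
$$

$$
\mu_j(\xi\le\xi_0)\ge e^{-m(d_0+\epsilon_j)}, \tag{13}
$$

$$
\mu_j(\xi\le-\rho t+\epsilon_j)\ge e^{-m(t+\epsilon_j)}\qquad\text{for }0\le t\le2d_0. \tag{14}
$$

These hold for $j=0$ with $\epsilon_0=0$. Assume that they hold for some $j<J$.

**4) The coupling.** Call a state *high* if $\xi>x_0$, and *low* otherwise. Assign all the mass of a high state $\xi$ to the type $\widehat Q_{\phi'(\xi)}$.

Since $\phi(x_0)\ge d_0+1$, (12) bounds the total high mass by $\frac12e^{-md_0}$ for large $m$. So the mass $\omega'(Q)$ that type $Q$ still needs lies between $\omega(Q)/2$ and $\omega(Q)$.

Distribute the low mass in increasing order of $\xi$, sharing it equally among the types that are not yet full. Explicitly, for $x\le x_0$ let $w(x)$ be the least $w\ge0$ with $\sum_Q\min\{\omega'(Q),w\}=\mu_j(\xi\le x)$, and set

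$$
\Gamma_j(\xi\le x,Q)=\min\{\omega'(Q),w(x)\}.
$$

This defines a coupling, because $w$ is nondecreasing and $\sum_Q\omega'(Q)=\mu_j(\xi\le x_0)$. It satisfies

$$
\Gamma_j(\xi\le x,Q)\ge\min\Big\{\omega'(Q),\ \frac{\mu_j(\xi\le x)}{|\mathcal T|}\Big\}\qquad\text{for }x\le x_0. \tag{15}
$$

Now fix $y_{j+1}$, and let $r$ be its type.

**5) Propagation of (13).** Round the law of Lemma II.3(b) to a joint type $V$. For large $m$ we have $I(V)\le R$, so this joint type does not increase the state. Also $d(V)-g(V)=\ell(V)-I(V)\ge-o(1)$.

By (10), (13) and (15), $\Gamma_j(\xi\le\xi_0,V_A)\ge e^{-m(d_0+o(1))}$. Then (11) gives $\mu_{j+1}(\xi\le\xi_0)\ge e^{-m(d_0+o(1))}$.

**6) Propagation of (14).** For $d_0\le t\le2d_0$, the bound follows from part 5. Let $0\le t\le d_0$. Round $Pr\lambda$ to a joint type $V$, so that $g(V)=o(1)$.

Apply (14) at $t+d(V)\le2d_0$, and put $x=-\rho(t+d(V))+\epsilon_j$. By (10) and (15),

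$$
\Gamma_j(\xi\le x,V_A)\ge e^{-m(t+d(V)+o(1))}.
$$

By (11), the event $\{\xi_j\le x,\ V_{j+1}=V\}$ has posterior probability at least $e^{-m(t+o(1))}$. On this event (7) gives

$$
\xi_{j+1}\le x+\rho\,(d(V)+g(V))=-\rho t+o(1).
$$

**7) Propagation of (12).** There are $e^{o(m)}$ pairs $(\xi,V)$. It therefore suffices to bound each nonzero term (11) by $e^{-m(\phi(\xi')-o(1))}$, where $\xi'=\xi+I(V)-R$. We write $I,d,g$ for the values at $V$, and put $\zeta=\epsilon_j+\frac1m\log|\mathcal T|=o(1)$.

*Case 1: $\xi$ is high.* Then $V_A=\widehat Q_\theta$ with $\theta=\phi'(\xi)\ge1/\rho$, and both $\xi$ and $\xi'$ are positive. Taylor's inequality, the choice of $\eta$, and (6) with (8) give, in turn,

$$
\phi(\xi')\le\phi(\xi)+\theta(I-R)+\frac{\eta c^2}2\le\phi(\xi)+\theta(I-R^*)\le\phi(\xi)+g-d+o(1).
$$

By (12), the term (11) is at most $e^{-m(\phi(\xi)+g-d-o(1))}$, which suffices.

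*Case 2: $\xi$ is low and $d<\zeta$.* Both states are at most $x_0+c$, where $\phi(x)=x^+/\rho$. So (7) gives $\phi(\xi')\le\phi(\xi)+g+o(1)$. By (12), the term (11) is at most $e^{-m(\phi(\xi)+g-o(1))}$, which suffices.

*Case 3: $\xi$ is low and $d\ge\zeta$.* Apply (14) at $t=d-\zeta$, and put $x=-\rho t+\epsilon_j$. Then

$$
\mu_j((-\infty,x])/|\mathcal T|\ge e^{-md}\ge\omega'(V_A).
$$

By (15), all the low mass assigned to $V_A$ comes from states at most $x$. Hence $\xi\le-\rho d+o(1)$, and (7) gives $\xi'\le\rho g+o(1)$. Since $\xi'\le x_0+c$, we get $\phi(\xi')\le g+o(1)$. The term (11) is at most $\beta(V)=e^{-m(g+o(1))}$, which again suffices.

Let $\epsilon_{j+1}$ be a common nonnegative bound for the error terms in parts 5–7. This completes the induction.

**8) The components.** Before transmission, draw a table $u$ of independent words $u_j(Q)$, for $1\le j\le J$ and $Q\in\mathcal T$, where $u_j(Q)$ is uniform among the words of type $Q$. Let the encoder send $u_j(Q)$ when it selects type $Q$ in block $j$. Averaged over $u$, this is the encoder of part 3. For fixed $u$ it is an input distribution $\mathbf P^u$ with at most $|\mathcal T|^J\le e^{\varepsilon n_0}$ words.

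Fix $y^J$. For a compatible sequence $V^J$ of joint types in $\mathcal V$, let

$$
\pi(V^J)=\prod_{j=1}^J\Gamma_{j-1}\big((V_j)_A\,\big|\,\xi_{j-1}\big),
$$

with the kernels defined arbitrarily at states of probability zero. Then

$$
\frac{\mathbf P^u(y^J)}{q^{n_0}(y^J)}=\sum_{Q_1,\dots,Q_J}\pi(V^J)\,e^{m\sum_j\ell(V_j)}. \tag{16}
$$

Here $V_j$ is the joint type of $(u_j(Q_j),y_j)$, and terms with some $V_j\notin\mathcal V$ are omitted.

For the averaged encoder, (8) and (10) give

$$
\mathbf P(V^J|y^J)=\pi(V^J)\prod_j\frac{\beta(V_j)}{\omega((V_j)_A)}=\pi(V^J)\,e^{m\left(\sum_j[\ell(V_j)-I(V_j)]+o(1)\right)}.
$$

By (12), the left side is at most $\mu_J(\{\xi_J\})\le e^{-m(\xi_J-K-o(1))}$. Also $\sum_jI(V_j)=JR+\xi_J-\xi_0$. Hence each term of (16) is at most $e^{m(JR+K-\xi_0+o(1))}$. There are $e^{o(m)}$ terms, so the choice of $J$ gives (9) for large $m$. ∎

### C. Sampling the Components

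This step is the usual sampling argument, as in Ahlswede's elimination technique [21] and in $D_\infty$ resolvability [12].

**Lemma III.3** (Almost balanced distributions). Let $n$ be large and $\delta=1/(6n)$. For every $0\le l\le n$ there is an input distribution $\Pi_l$ of length $l$, supported on at most $2n^4e^{(l+n_0)(R+2\varepsilon)}$ words of $\mathbb A_0^l$, such that

$$
\Pi_l(b^l)\ge(1-\delta)q^l(b^l),\qquad\big|\Pi_l(A_i=a\,|\,b^{i-1})-P(a)\big|\le3\delta P(a) \tag{17}
$$

for all $i\le l$, all $a\in\mathbb A_0$ and all output words.

*Proof.* The case $l=0$ is trivial. Otherwise, concatenate $\lceil l/n_0\rceil$ independent copies of the encoder of Lemma III.2, and stop at time $l$. The result is balanced. Each of its components $\mathbf P^u$ has at most $e^{\varepsilon(l+n_0)}$ words, and satisfies

$$
\mathbf P^u(b^i)\le Gq^i(b^i)\quad\text{for }i\le l,\qquad\text{where }G=e^{(l+n_0)(R+\varepsilon)}.
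$$

Draw $\lceil n^4G\rceil$ components independently from the mixing law, and let $\Pi_l$ be their uniform mixture. For fixed $(i,a,b^{i-1})$, the random variable

$$
\mathbf P^u(A_i=a,B^{i-1}=b^{i-1})/q^{i-1}(b^{i-1})
$$

lies in $[0,G]$ and has mean $P(a)$. By the multiplicative Chernoff bound, its sample mean differs from $P(a)$ by more than $\delta P(a)$ with probability at most $2\exp(-n^2P(a)/108)$.

There are at most $n|\mathbb A||\mathbb B|^n$ triples. So for large $n$, some sample satisfies

$$
1-\delta\le\frac{\Pi_l(A_i=a,B^{i-1}=b^{i-1})}{P(a)\,q^{i-1}(b^{i-1})}\le1+\delta
$$

for all of them. The first bound in (17) follows from the case $i=l$ and $PW=q$. The second follows by conditioning, since $(1+\delta)/(1-\delta)\le1+3\delta$. ∎

### D. Exact Correction

**Lemma III.4** (One free symbol suffices). For all large $n$ there is a balanced distribution of length $n$ with at most $4|\mathbb A|n^9e^{(n+2n_0)(R+2\varepsilon)}$ words in its support.

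*Proof.* The encoder privately draws $\tau$ uniformly from $\{1,\dots,n\}$. Given $\tau=t$, it acts as follows.

1. It runs $\Pi_{t-1}$ on the first $t-1$ channel uses.
2. It draws $A_t$ from a kernel $\nu_t(\cdot|B^{t-1})$, chosen below.
3. It runs a fresh copy of $\Pi_{n-t}$, which uses only the outputs after time $t$.

The two lengths add up to $n-1$. So the support has the stated size for any choice of kernels.

Suppose that $\nu_1,\dots,\nu_{i-1}$ make the encoder balanced through time $i-1$. Then $B^{i-1}\sim q^{i-1}$. Fix $b^{i-1}$, and let $w_t=\mathbf P(\tau=t|b^{i-1})$. For $t\ne i$ with $w_t>0$, let $P_t$ be the law of $A_i$ given $\tau=t$ and $b^{i-1}$. None of these quantities depends on $\nu_i,\dots,\nu_n$. By (17),

$$
w_i=\frac{\Pi_{i-1}(b^{i-1})}{n\,q^{i-1}(b^{i-1})}\ge\frac{1-\delta}n,\qquad|P_t(a)-P(a)|\le3\delta P(a).
$$

Define

$$
\nu_i(a|b^{i-1})=P(a)+\frac1{w_i}\sum_{t\ne i}w_t\big(P(a)-P_t(a)\big).
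$$

These numbers sum to one. They are nonnegative because $3\delta n/(1-\delta)\le3/5$. The law of $A_i$ given $b^{i-1}$ is now $w_i\nu_i+\sum_{t\ne i}w_tP_t=P$, which completes the induction. ∎

### E. Proof of Theorem III.1

(a) Lemma III.1 gives $M_n\ge e^{nR^*}$. Lemma III.4 gives $\limsup_n\frac1n\log M_n\le R+2\varepsilon$ for all $R>R^*$ and $\varepsilon>0$.

(b) If $\gamma$ is lossless, Lemma II.1(b) gives $|S_n(\gamma)|\ge M_n$ for all $n$. Hence $h(\gamma)\ge R^*$.

For the other direction, take a nonempty $S\subseteq\mathbb A^n$ and an integer $k\ge1$. Define a constraint $\gamma_{S,k}$ with window length $kn$ as follows. It is zero on the windows that occur in concatenations of words of $S$, and one on all other windows. An allowed window is determined by an offset and $k+1$ words of $S$, so

$$
h(\gamma_{S,k})\le\frac{\log(n|S|^{k+1})}{kn}\ \longrightarrow\ \frac1n\log|S|\qquad(k\to\infty). \tag{18}
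$$

Now let $S$ be the support of a maximizing distribution, with $|S|=M_n$. Independent repetitions of this distribution are maximizing and admissible at every length. Thus $\gamma_{S,k}$ is lossless. Let $k\to\infty$, and then $n\to\infty$. ∎

## IV. Applications to Classes of Channels

Call an output *private* to $a\in\mathbb A_0$ if it is reachable from $a$ and from no other letter of $\mathbb A_0$.

**Corollary IV.1** (Special and extreme values).

(a) If $\Lambda(a)$ has the same value $\Lambda$ for all $a\in\mathbb A_0$, then $R^*=\log\Lambda$.

(b) $R^*=C$ if and only if the information density $\log\lambda(A,B)$ is almost surely constant under some capacity-achieving input.

(c) $R^*=\log|\mathbb A_0|$ if and only if every letter of $\mathbb A_0$ has a private output.

*Proof.* Part (a) follows from (5).

(b) If the information density is constant under $P$, then $\Lambda=e^C$ on the support of $P$. So (5) gives $R^*=C$.

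Conversely, suppose that $R_2\le C$. Then some $Q$ satisfies $\sum_aQ(a)\lambda(a,b)^2\le e^C$ for all $b$. Averaging under $q$ shows that, for the input law $Q$,

$$
\mathbf E\,\lambda(A,B)\le e^C=\exp\mathbf E\log\lambda(A,B).
$$

By Jensen's inequality, $\lambda(A,B)=e^C$ almost surely. The first inequality now reads $QW\le q$. Hence $QW=q$, and $Q$ achieves capacity.

(c) Let $P$ achieve capacity and have support $\mathbb A_0$. Then $P(a)\Lambda(a)=\max_b\mathbf P(a|b)\le1$, with equality exactly when $a$ has a private output. If some letter has none, (5) gives $R^*<\log|\mathbb A_0|$.

If every letter has one, then each word of $\mathbb A_0^n$ is the only possible cause, within $\mathbb A_0^n$, of some output word. All output words must occur, so $M_n=|\mathbb A_0|^n$. ∎

**Remark IV.1** (The role of feedback). Suppose that the rows $W_a$, $a\in\mathbb A_0$, are linearly independent. Without feedback, the only law on $\mathbb A_0^n$ with output law $q^n$ is $P^n$, where $P$ is the unique capacity-achieving input. The constrained capacity without feedback is also subadditive. So forbidding even one word over $\mathbb A_0$ makes that capacity strictly smaller than $C$. For these channels, feedback lowers the threshold from $\log|\mathbb A_0|$ to $R^*$.

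**Example IV.1** (Binary symmetric channel). For crossover probability $0<p<1/2$, Corollary IV.1(a) gives $R^*=\log(2(1-p))$. Here $R_\alpha=\log2-H_\alpha(p)$, where $H_\alpha$ is the binary Rényi entropy. This is strictly increasing, so the supremum is approached only as $\alpha\to\infty$.

**Example IV.2** (A finite order is best). Consider the Z-channel with $W(0|0)=1$ and $W(0|1)=W(1|1)=1/2$. Then $P=(3/5,2/5)$, $q=(4/5,1/5)$ and $C=\log(5/4)$. With $x=Q(1)$, the two sums in (3) are

$$
(1-x)(5/4)^\alpha+x(5/8)^\alpha\qquad\text{and}\qquad x(5/2)^\alpha.
$$

The first decreases in $x$ and the second increases. The optimum is at their crossing, where both equal $5^\alpha/(4^\alpha+2^\alpha-1)$. Therefore

$$
R_\alpha=\log\frac54-\frac1{\alpha-1}\log\Big(1-\frac{(1-2^{1-\alpha})^2}5\Big).
$$

This is below $C$ for $\alpha<1$ and above $C$ for $\alpha>1$. It tends to $C$ as $\alpha\to1$ and as $\alpha\to\infty$. So the supremum is attained at a finite order, numerically close to $3$.

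**Example IV.3** (Orders below one are needed). Consider the binary erasure channel in which $0$ is erased with probability $1/4$ and $1$ with probability $1/2$. Both letters have private outputs, so $R^*=\log2$.

Under the uniform input, the divergences of the two rows from the output law are $\log2-\frac14\log3$ and $\log2-\frac14\log\frac94$. They differ, so the capacity-achieving $P$ is not uniform. Since $\Lambda(a)=1/P(a)$, inequality (4) gives

$$
\sup_{\alpha>1}R_\alpha\le\sum_aP(a)\log\Lambda(a)=H(P)<\log2=R^*.
$$

In particular, $R^*$ exceeds the resolvability rate (2) for this channel.

The first two examples have the following values, in bits and rounded to three decimals.

| Channel | $C$ | $R^*$ | Rate (2) | Threshold without feedback |
|---|---|---|---|---|
| Binary symmetric, $p=0.11$ | 0.500 | 0.832 | 0.832 | 1 |
| Z-channel of Example IV.2 | 0.322 | 0.408 | 0.722 | 1 |

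**Remark IV.2** (Parallel channels). Product laws in (3) give $R_\alpha(W_1\times W_2)\le R_\alpha(W_1)+R_\alpha(W_2)$. Take the channels of Examples IV.1 and IV.2. The first term nears its supremum only for large $\alpha$, and there the second stays away from its own. Hence $R^*(W_1\times W_2)<R^*(W_1)+R^*(W_2)$. A joint lossless constraint on this pair can have smaller noiseless capacity than any product of two separate ones.

## V. Achievability

Let $C^{op}(\gamma)$ be the supremum of the rates achievable by feedback codes whose input words are admissible with probability one.

**Theorem V.1** (Operational threshold). For every DMC,

$$
\inf\{h(\gamma):C^{op}(\gamma)\ge R\}=\begin{cases}R,&0\le R<C,\\ R^*,&R=C.\end{cases}
$$

The same holds if the feedback has any fixed finite delay.

*Proof.* Fano's inequality and Massey's bound [2] give $C^{op}(\gamma)\le C^{FB}(\gamma)$. Also $C^{FB}(\gamma)\le h(\gamma)$, because $I(A^n\to B^n)\le H(A^n)$. Together with Theorem III.1(b), these give both lower bounds, with or without delay.

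For $R<C$, choose $R'\in(R,C)$. Let $S$ be a long code without feedback, with at most $e^{nR'}$ words, rate close to $R'$ and small error probability. By Fano's inequality, the block channel with input alphabet $S$ has capacity at least $nR$. Codes for this block channel satisfy $\gamma_{S,k}$. Apply (18), and let $R'\downarrow R$.

For $R=C$, take a maximizing distribution whose support $S$ has $M_n$ words. By drawing its randomness in advance, write it as a random deterministic feedback strategy $F$. Every strategy of positive probability sends a word of $S$ almost surely, and

$$
I(F;B^n)=H(B^n)-\sum_iH(B_i|A_i)=I(A^n\to B^n)=nC.
$$

So the DMC from these strategies to $\mathbb B^n$ has capacity $nC$. Its codes are feedback codes for $W$ that satisfy $\gamma_{S,k}$. Apply (18) and Theorem III.1(a).

For feedback delay $T$, interleave $T$ independent copies of this block scheme. Each copy receives its own last output in time. The new block has length $Tn$ and $M_n^T$ words, so the bound is unchanged. ∎

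By Corollary IV.1(b), the function in Theorem V.1 jumps at $R=C$, unless some capacity-achieving input has constant information density.

## VI. Conclusion

For every DMC with feedback, the single-letter quantity (3) gives the growth rate of the smallest support of a distribution that maximizes directed information. It is also the infimum of the noiseless capacities of the finite-window input constraints that cost no capacity. Every constraint with $h(\gamma)<R^*$ loses capacity, and lossless constraints exist with $h(\gamma)$ arbitrarily close to $R^*$.

The theorem does not decide whether a given constraint with $h(\gamma)\ge R^*$ is lossless. We have also not determined how the window length must grow as $h(\gamma)$ approaches $R^*$, or the corresponding threshold for the channels with memory considered in [1].
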